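# Tight Lower Bounds for Combinatorial Algorithms for Linear Arrow-Debreu Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the algorithm of Duan and Mehlhorn for linear Arrow-Debreu markets needs $\Omega(n^5\log U)$ iterations in the worst case, where $n$ is the number of agents and $U\ge 2$ bounds the integral utilities. This matches the known upper bound. It improves the $\tilde\Omega(n^{4+1/3}\log U)$ bound of Chaudhury and Mehlhorn and answers their question whether linearly many goods can be forced to rise to exponential prices in different iterations.

The construction extends to general markets with $m\ge\log n$ goods and weights at most $W$. There, the worst-case number of iterations in which the algorithm of Chaudhury and Mehlhorn takes its maximal step is $\Theta(n^3\min(n,m)\log(nmUW))$. Hence their iteration bound cannot be improved for $m=\Theta(n)$. Both results concern the algorithms in exact arithmetic. Finally, the quadratic blow-up in the reduction from general markets to markets with one good per agent is unavoidable in the worst case, provided that the utilities stay polynomially bounded and the prices are recovered with little side information.

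## 1 Introduction

A linear Arrow-Debreu market consists of $n$ agents and $m$ divisible goods. Agent $i$ brings $w_{ij}$ units of good $j$ and has utility $u_{ij}$ per unit of it. Utilities are integers in $[0,U]$ and weights are integers in $[0,W]$. Agent $i$ *likes* good $j$ if $u_{ij}>0$. At prices $p$, the *budget* of agent $i$ is $\sum_j w_{ij}p_j$ and the *value* of good $j$ is $\sum_i w_{ij}p_j$. Positive prices $p$ and a flow of money $f\ge0$ form an *equilibrium* if

a) the money $\sum_i f_{ij}$ paid for each good $j$ equals its value,

b) the money $\sum_j f_{ij}$ spent by each agent $i$ equals its budget, and

c) $f_{ij}>0$ only if $u_{ij}/p_j=\alpha_i$, where $\alpha_i=\max_k u_{ik}/p_k$.

We assume that every agent likes some good and that every good has positive supply and is liked by some agent. We also assume that the market is *irreducible*: no nonempty proper subset of the agents completely owns all the goods that its members like. A market is *special* if $m=n$ and $w$ is the identity matrix. The *utility graph* is the bipartite graph joining each agent to the goods it likes. Logarithms are to base two.

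The first polynomial algorithms for this model, by Jain [7] and Ye [9], use convex programming. Duan and Mehlhorn [5] gave a combinatorial algorithm for special markets, based on the balanced flows of Devanur et al. [3]. It performs $O(n^5\log(nU))$ iterations. Duan, Garg and Mehlhorn [4] reduced this to $O(n^4\log(nU))$. Chaudhury and Mehlhorn [1] extended the faster algorithm to general markets, with a bound of $O(n^3\max(n,m)\log(nmUW))$ iterations. This avoids the standard reduction to special markets, which creates up to $nm$ agents. Garg and Végh [6] turned a variant of [5] into a strongly polynomial algorithm, and Jiang et al. [8] obtained a faster weakly polynomial algorithm by cutting planes.

To our knowledge, the best lower bounds for the algorithms in [5] and [4] are those in [1], namely $\Omega(n^{4+1/3}\log U/\log^4 n)$ and $\Omega(n^4\log U)$ iterations respectively. Section 4 of [1] asks for instances in which $\Omega(n)$ goods reach prices $U^{\Omega(n)}$ and do so in different iterations.

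**Our Contribution:** We construct such instances for every $U\ge2$, $W\ge 1$ and all sufficiently large $n$ and $m$. Their utility graphs are forests, so they are nondegenerate in the sense of [4]. We prove the following.

- The algorithm in [5] needs $\Omega(n^5\log U)$ iterations, even if every agent likes at most three goods (Theorem 11). For $U\ge n$ this separates it from the algorithm in [4] by a factor $\Omega(n)$.
- For $m\ge\log n$, the algorithm in [1] performs $\Theta(n^3\min(n,m)\log(nmUW))$ iterations with maximal step in the worst case (Theorem 14). For $m=\Theta(n)$, this matches the total iteration bound in [1], including the terms $\log n$ and $\log W$. We do not determine the total number of iterations for other $m$.
- By a separate counting argument, reductions to special markets need $\Omega(n^2)$ agents when $m=n\le W$. This holds for reductions that keep the utilities polynomial in $W$ and recover the prices from the new prices and a short hint (Theorem 17).

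As in [1], the iteration bounds refer to the algorithms in exact arithmetic on the given utilities. They make no claim about the algorithms in [6, 7, 8, 9]. We have not optimized constants.

From [1] we take the idea of using blocks of agents whose surpluses differ by a factor of more than $1+1/n$, so that the algorithm treats one block at a time. There, a block of $i$ agents has surplus $j/i<1$ per agent, and $n$ agents can realize only $O(n^{2/3})$ distinct fractions of this form. Our special markets have $\Theta(n)$ blocks of constant size. Their surpluses are set by fractional prices, which the rest of the market produces from the utilities $1$ and $2$. The main work is to show that these prices are in place, with sufficient precision, before any block can rise by more than a constant factor.

## 2 The Algorithms

**Equality Network and Surpluses:** At prices $p$, the pair $(i,j)$ is an *equality edge* if $u_{ij}/p_j=\alpha_i$. A flow sends money along equality edges without exceeding any budget or value. The *surplus* $r(i)$ of agent $i$ is its unspent budget. A good is *sold out* if its inflow equals its value. The total surplus of the agents equals the total unsold value of the goods. For a set $S$ of agents, $\Gamma(S)$ is the set of goods joined to $S$ by equality edges.

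**Balanced Flows:** A flow is *balanced* if it minimizes $\sum_i r(i)^2$. We use two standard properties of balanced flows [3, 4, 5].

- **(B1)** If an agent with positive surplus has an equality edge to a good, then the good is sold out.
- **(B2)** If agent $i$ has an equality edge to a good on which agent $i'$ spends, then $r(i')\ge r(i)$.

**Gap Algorithms:** A *state* is a price vector together with a balanced flow in which every good of price greater than one is sold out. A *gap algorithm* starts with all prices equal to one and moves from state to state according to the following rules.

- **(A1)** An iteration selects a nonempty set $S=\{i: r(i)\ge\rho\}$ with $\rho>0$. Consecutive distinct surplus values in $S$ differ by a factor of at most $1+1/n$.
- **(A2)** It multiplies the prices in $\Gamma(S)$ by a factor $x$ with $1\le x\le\min(2,x_{\rm eq})$, where
$$x_{\rm eq}=\min\{\alpha_i p_k/u_{ik}: i\in S,\ k\notin\Gamma(S),\ u_{ik}>0\}.$$
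- **(A3)** The algorithm does not stop while the total surplus is at least $1/8$.

The algorithms in [5], [4] and [1] are gap algorithms. The first one ends $S$ at the first gap of more than $1+1/n$ in the sorted surpluses, and the other two end it there or earlier. All three keep sold-out goods sold out.

Two consequences will be used. By (A1), the largest surplus is less than $e$ times any surplus in $S$. Also, some good has price one in every state. Indeed, an iteration begins with a good that is not sold out. This good has price one and, by (B1), lies outside $\Gamma(S)$.

**The Factor $x$:** The algorithm in [5] never exceeds $x=1+1/(Rn^3)$, where $R$ is a constant.

The algorithm in [1] has $R=8e^2$. It calls an iteration *light* if some good in $\Gamma(S)$ has price below $Rn^4mW$, and *heavy* otherwise. It sets
$$x_{\max}=1+\frac1{Rn^3}\ \text{ (light)},\qquad x_{\max}=1+\frac1{Rkn^2}\ \text{ (heavy)},$$
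where $k$ counts the agents in $S$ that own part of a good in $\Gamma(S)$. The flow into $\Gamma(S)$ is scaled with the prices, and $x$ is the minimum of $x_{\max}$, $x_{\rm eq}$ and four further limits. Two of these, $x_{13}$ and $x_{23}$, apply only if an agent outside $S$ owns part of a good in $\Gamma(S)$. The other two, $x_{24}$ and $x_2$, are reached only when the surplus of an agent in $S$ falls below $r_{\min}/(1+1/n)$, where $r_{\min}$ is the least surplus in $S$ before the update. An iteration with $x=x_{\max}$ is an *$x_{\max}$-iteration*.

## 3 Instances where Linearly Many Prices Rise in Different Iterations

We begin with a small example of the mechanism that controls prices. An agent that spends on another good cannot pay for all of its own good, and so it forces somebody else to buy that good.

**Observation 1.** *For all $n,U\ge2$ there is an irreducible special market in which every equilibrium has $p_n\ge U^{n-1}p_1$.*

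*Proof.* Agent 1 likes only good $n$. For $i\ge2$, let $u_{ii}=U$ and $u_{i,i-1}=1$. Agent 2 must spend on good 1. If agent $i$ spends on good $i-1$, then $p_i\ge Up_{i-1}$ and agent $i$ cannot pay for all of good $i$. So for $i<n$, agent $i+1$ spends on good $i$. ∎

This attains the price bound $U^{n-1}$ of [1, Lemma 4]. The example in [1] has ratio $U^{n/2-1}$.

### 3.1 The Construction

**Nodes, Relays and Pointers:** A *node* $v$ consists of a good $v$ and an agent $v$. Unless stated otherwise, there is one unit of the good and this agent owns it. We write $p(v)$ for its price. A *relay* is an agent with utility 2 for its own good and utility 1 for the goods of its *children*. A *pointer* to a good has utility 1 for that good. Utilities that are not mentioned are zero.

We arrange relays in trees. The following lemma is the usual construction behind Kraft's inequality. For a node $v$ of a labeled tree, let $\Lambda_v$ be the sum of the leaf labels in the subtree of $v$, and let $n_v$ be the number of inner nodes in that subtree.

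**Lemma 2.** *Let $\ell_1,\dots,\ell_k\ge1$ and $P\ge2\sum_i\ell_i$ be such that each $P/\ell_i$ is a power of two. There is a rooted tree with root label $P$ and leaf labels $\ell_1,\dots,\ell_k$ in which every inner node has one or two children, each labeled with half its label. The tree has at most $2k+\log P$ inner nodes. An inner node $v$ with label $\lambda$ satisfies $\Lambda_v\le\lambda/2$ and $n_v\le\lambda-1$.*

*Proof.* Give leaf $i$ a parent of its own, labeled $2\ell_i$. Then process the labels $\lambda<P$ in increasing order. Pair up the inner nodes with label $\lambda$. Give each pair, and the unpaired node if there is one, a parent labeled $2\lambda$.

By induction, exactly $\lceil\sum_{i:2\ell_i\le\lambda}2\ell_i/\lambda\rceil$ inner nodes have label $\lambda$. So exactly one has label $P$. There are $k$ parents of leaves, $k-1$ nodes with two children, and at most $\log P$ other inner nodes. The last two inequalities hold for the parents of leaves and are inherited upwards. ∎

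Whenever we use such a tree, its inner nodes are relays.

**Parameters:** Let $U\ge 2$ and $W\ge1$, and let $\mu=\min(n,m)$ exceed a sufficiently large absolute constant. Put
$$K=110,\qquad D=\lceil\mu/4\rceil,\qquad L=\lceil\mu/10\rceil.$$
Let $s$ be the largest power of two with $s^2\le\mu/10^4$, and put $q=s^2$ and $Q=q^2$. Thus $q=\Theta(\mu)$.

**Constructing the Instance $I(n,m,U,W)$:** One good, defined in step 3, is called the *top*.

1. *Seeds.* For $0\le i<s$ there is a seed $X_i$ with parameter $t=2Q+isq$. For $0\le j<s$ there is a seed $Y_j$ with parameter $t=2Q+jq$. Always $2Q\le t<3Q$. Put $\theta=t/(Q+s)$, so that $1<\theta<3$. The seed consists of a node $z$ and a tree from Lemma 2. Agent $z$ is a pointer to the top. The tree has a root $y$ with label $\theta Q$ and $s$ leaves with label $\theta$, called *feeders*.

2. *Main tree.* This tree from Lemma 2 has a root $c_0$ with label $P$, chosen in step 5. It has $D$ leaves with label 1, called *drivers*, whose agents are pointers to the top. For each seed and each power of two in the binary expansion of its parameter $t$, the tree also has a leaf with that label, called a *digit* of the seed. Each digit has utility 1 for the good $z$ of its seed. The leading digit, whose label is $2Q$, also has utility 1 for the good $y$. Let $\Phi=D+\sum_{\rm seeds}t$ be the sum of all leaf labels.

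3. *Ladder.* For $1\le j\le L$ there are nodes $c_j$ and $d_j$. Agent $c_j$ has utility $U$ for good $d_j$ and utility 1 for good $c_{j-1}$. Agent $d_j$ owns all $W$ units of good $d_j$ and is a pointer to $c_j$. The top is $c_L$.

4. *Blocks.* For $0\le i,j<s$ there is a block with number $\beta=is+j$. It is a path of relays $a_1,\dots,a_K$. The child of $a_h$ is $a_{h+1}$, and the child of $a_K$ is the top. The $j$-th feeder of $X_i$ and the $i$-th feeder of $Y_j$ are pointers to $a_1$.

5. *The number of nodes.* First let $P$ be the least power of two with $P\ge2\Phi$. As $\Phi$ is polynomial in $\mu$, the number of nodes is at most
$$3D+2L+(K+6)q+o(\mu)\le0.98\mu.$$
Doubling $P$ adds exactly one node, a new root of the main tree. Double $P$ until there are exactly $\mu$ nodes. Then $P\ge2^{\mu/50}$.

6. *Further agents or goods.* Let $J=\lfloor(n-\mu)/q\rfloor$. Each block receives $J$ further agents, each of which brings one more unit of good $a_1$ and is a pointer to $a_1$. Each of the remaining $n-\mu-Jq<q$ agents brings one more unit of the top and is a pointer to the top. The $m-\mu$ further goods are copies of the goods $d_j$, spread as evenly as possible over $j$. A copy has the same owner, supply and utilities as the original.

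Copies of a good enter $\Gamma(S)$ together, so they always have the same price. We treat the copies of $d_j$ as one good with supply $V_j$, and we put $V=\min_jV_j$. Then
$$V\ge W(1+\lfloor(m-\mu)/L\rfloor)\ge Wm/(2n).\tag{1}$$

The *goods* of a block are $a_1,\dots,a_K$. Its *members* are its $K$ relays and the $J+2$ pointers to $a_1$. Only members like the goods of a block. All other goods, including those of the feeders, are *outside goods*. Figure 1 shows how money circulates.

```
top -> ladder -> main tree -+-> drivers -------------------------------> top
                            +-> digits -+-> z -------------------------> top
                                        +-> y -> feeders -> blocks ----> top
```
*Figure 1. The routes of money at equilibrium.*

**Observation 3.** *The utility graph of $I(n,m,U,W)$ is a forest. The market $I(n,n,U,1)$ is special, and each of its agents likes at most three goods.*

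*Proof.* An agent that likes one good is a leaf of the utility graph. After deleting these agents, the components are:

- the main tree together with $d_1$,
- for each $j\ge2$, the star around agent $c_j$,
- each seed tree, joined to its good $z$ by the leading digit, and
- the top with $q$ paths attached.

Each of these is a tree. The second claim is immediate. ∎

### 3.2 Analysis of the Instance

Fix a terminating run of a gap algorithm on $I(n,m,U,W)$. All states below belong to this run.

#### 3.2.1 An Upper Bound on the Prices

Define prices $p^*\ge1$ as follows. The price of a tree node is its label, and
$$p^*(z)=\theta Q,\qquad p^*(d_j)=Up^*(c_{j-1}),\qquad p^*(c_j)=V_jp^*(d_j)+\Phi,$$
$$p^*(a_h)=2^{K+1-h}p^*(c_L).$$
At these prices, the two feeders of block $\beta$ have total budget
$$\sigma^*_\beta=\frac{q(4q+\beta)}{Q+s}<5.\tag{2}$$

**Lemma 4.** *There is a flow $f^*$ such that $(p^*,f^*)$ is an equilibrium. Draw an arc from good $g$ to good $g'$ if an owner of $g$ spends on $g'$ under $f^*$. The resulting digraph is strongly connected. In particular, the market is irreducible.*

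*Proof.* At $p^*$, every agent is indifferent among all the goods it likes. An agent that likes one good spends its budget on it. The other agents spend as follows.

- A relay in a tree spends $\Lambda_c$ on each child $c$ and the rest on its own good.
- A leading digit spends $s\theta$ on $y$ and the rest on $z$.
- Agent $c_j$ spends $\Phi$ on $c_{j-1}$ and the rest on $d_j$.
- A relay in block $\beta$ spends $\sigma_\beta^*$ on its child and the rest on its own good.

Good $z$ receives $t-s\theta=\theta Q$. The drivers, the agents $z$ and the blocks together pay $D+\sum_{\rm seeds}(\theta Q+s\theta)=\Phi$ for the top. Hence every $c_j$ with $j\ge1$ receives its value. Every relay passes on exactly what is paid for its good by agents that do not own it. The leaves and the goods $d_j$ receive their values directly. So we have an equilibrium.

Every good other than the $d_j$ lies on a route of Figure 1, and $d_j$ has arcs to and from $c_j$. This gives strong connectivity. If a nonempty set of agents completely owns all the goods it likes, then these goods are closed under the arcs. So the set owns all goods and contains all agents. ∎

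The next proof considers the goods with the largest ratio to their equilibrium price. This is a standard device; see [2] and [6, Lemma 3.1].

**Lemma 5.** *In every state, $p\le p^*$.*

*Proof.* Suppose $\lambda=\max_g p(g)/p^*(g)>1$, and let $T$ be the set of goods attaining the maximum. They have price greater than one and are sold out. Let $A$ be the set of agents that spend on $T$.

If $i\in A$ spends on $g\in T$ and likes $g'\notin T$, then
$$\frac{u_{ig}}{p^*(g)}=\lambda\frac{u_{ig}}{p(g)}\ge\lambda\frac{u_{ig'}}{p(g')}>\frac{u_{ig'}}{p^*(g')}.$$
So under $f^*$ the agents in $A$ spend only on $T$. Therefore
$${\rm value}_p(T)\le{\rm budget}_p(A)\le\lambda\,{\rm budget}_{p^*}(A)\le\lambda\,{\rm value}_{p^*}(T)={\rm value}_p(T).$$

Equality holds throughout. Thus the agents in $A$ own only goods in $T$, and no other agent spends on $T$ under $f^*$. So no arc of the digraph in Lemma 4 enters $T$, and $T$ contains all goods. This is impossible, because some good has price one. ∎

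#### 3.2.2 The Surpluses in a Block

Consider a block, and let $\sigma$ be the current total budget of its two feeders. By Lemma 5 and (2), $2\le\sigma<5$.

**Lemma 6.** *In every state, the members of the block have total surplus at most $K+5$. Moreover, $p(a_{h+1})\le\max(1,p(a_h)/2)$ for $1\le h<K$. In particular, $a_1$ has the highest price in the block.*

*Proof.* The total surplus of the members is at most $\sigma$ plus the unsold value of the goods of the block. Good $a_1$ is always sold out: at price one, the budgets of its $J+2$ pointers exceed its value $J+1$, and (B1) applies. Every other good has unsold value at most one. This proves the first claim.

The second claim holds initially, and only an iteration with $a_{h+1}\in\Gamma(S)$ can violate it. In such an iteration, agent $a_h$ is in $S$ and has an equality edge to $a_{h+1}$. To see this, note that the only other agent that likes this good is its owner. If the owner is in $S$ and has an equality edge to it, then the good is sold out by (B1), but the owner does not pay for all of it. So agent $a_h$ spends on it and is in $S$ by (B2).

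The equality edge gives $p(a_{h+1})\le p(a_h)/2$. If $a_h\in\Gamma(S)$, both prices are multiplied by $x$. Otherwise $x\le x_{\rm eq}\le p(a_h)/(2p(a_{h+1}))$. In both cases the inequality is preserved. ∎

We call a block *started* if $p(a_1)\ge2^{K+2}$.

**Lemma 7.** *In a started block, every relay spends on its own good, and all members have the same surplus $\rho\le\sigma/(K+J+2)$. Equality holds if agent $a_K$ has no equality edge to the top.*

*Proof.* We show by induction on $h$ that $p(a_h)=2^{1-h}p(a_1)\ge8$ and that agent $a_h$ spends at least $p(a_h)-\sigma>0$ on its own good.

Good $a_1$ is sold out and its pointers pay at most $\sigma+Jp(a_1)$. This settles $h=1$. Suppose the claim holds for $h<K$. Since agent $a_h$ buys its own good, $p(a_{h+1})\ge p(a_h)/2$, and Lemma 6 gives equality. So $a_{h+1}$ is sold out. Agent $a_h$ pays at most $\sigma$ for it, and its owner pays the rest.

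For $h<K$, agent $a_h$ has an equality edge to good $a_{h+1}$. By (B2), $r(a_{h+1})\ge r(a_h)$. If $r(a_{h+1})>0$, then agent $a_h$ must spend on good $a_{h+1}$, and (B2) gives the reverse inequality. So all relays have the same surplus $\rho$.

All goods of the block are sold out. Hence the total surplus of the members is $\sigma$ minus the amount that agent $a_K$ spends on the top. In particular, $\rho\le5/K<1$. By (B2), a pointer to $a_1$ has surplus at most $\rho$. Its budget is at least one, so it spends on $a_1$, and by (B2) its surplus equals $\rho$. The remaining claims follow. ∎

#### 3.2.3 The Prices of the Outside Goods

We call a state *calm* if every surplus is less than $1/8$. Put $\eta=s^{-3}$.

**Lemma 8.** *In a calm state, $p(c_L)\ge P(UV)^L$, and every outside good $g$ satisfies $p(g)\ge(1-\eta)p^*(g)$.*

*Proof.* *The root of the main tree.* At most $\mu+q$ agents are not members of blocks. By Lemma 6, the total surplus is at most
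$$(K+5)q+(\mu+q)/8<D.$$
So the good of some driver has positive inflow, which comes from its parent.

Suppose a relay $v$ of the main tree spends on a child $c$. Then $p(v)\ge2p(c)>1$, so good $v$ is sold out, and its owner cannot pay for all of it. Hence the parent of $v$ spends on it, or agent $c_1$ does if $v$ is the root. Following the path from the driver to the root, we get $p(c_0)\ge P$, and agent $c_1$ spends on $c_0$. By Lemma 5, $p(c_0)=P$.

*The ladder.* Suppose agent $c_j$ spends on $c_{j-1}$. Then $p(d_j)\ge Up(c_{j-1})>1$. So $d_j$ is sold out, necessarily to agent $c_j$, and therefore $p(c_j)>V_jp(d_j)$. Thus $c_j$ is sold out and agent $d_j$ cannot pay for all of it. If $j<L$, it follows that agent $c_{j+1}$ spends on $c_j$.

By induction, $p(c_j)\ge UV_jp(c_{j-1})$ for all $j$, which gives the first claim. On the other hand, $p^*(c_j)\le(1+\Phi/P)UV_jp^*(c_{j-1})$. So every good of the ladder has
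$$p/p^*\ge(1+\Phi/P)^{-L}\ge1-\eta,$$
because $P\ge2^{\mu/50}$ and $\Phi$ is polynomial in $\mu$.

*Going down a tree.* Let $c$ be a node of the main tree or of a seed tree. The relays in the subtree of $c$ spend all but at most $n_c/8$ of their budgets, and they spend only inside the subtree. By Lemma 5, the value of the goods in the subtree exceeds these budgets by at most $\Lambda_c$. Hence
$$\text{all other agents together spend at most }\Lambda_c+n_c/8\text{ on the subtree of }c.\tag{3}$$

Let $v$ be a relay of such a tree with $p(v)\ge\frac34p^*(v)$. By (3) and Lemma 2, its surplus and its spending on its children add up to at most $\Lambda_v+n_v/8\le\frac58p^*(v)$. So it spends on its own good, and each child has price at least $p(v)/2$. Consequently, if the ratio $p/p^*$ is at least $3/4$ at the root, then it is at least as large throughout the tree. In particular, $p=p^*$ on the main tree.

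*The seeds.* The digits of a seed now have total budget exactly $t$. The digits and the relays of the seed number at most $2s+2\log Q+2\le8s$, so their total surplus is at most $s$. They spend only on $z$ and on the seed tree. Compare their budgets with the value of these goods and cancel the goods of the relays. This gives $t-s\le p(z)+s\theta$, that is,
$$p(z)\ge\theta Q-s\ge(1-\eta)\theta Q.$$

The leading digit has budget $2Q$. By (3), it spends at most $s\theta+s<2Q-1$ on $y$. So it spends on $z$, and $p(y)\ge p(z)\ge(1-\eta)p^*(y)$. Going down the seed tree completes the proof. ∎

#### 3.2.4 The Blocks Rise One at a Time

An iteration is a *solo iteration* of a block if the block is started, $S$ is the set of its members, and $\Gamma(S)$ is the set of its goods.

**Lemma 9.** *Consider an iteration in which $S$ contains a member of a started block. It begins in a calm state. Suppose further that $\Gamma(S)$ contains no outside good and exactly $h$ goods of blocks that are not started. Then $S$ meets at most $h+1$ started blocks. If $h=0$, the iteration is a solo iteration.*

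*Proof.* By Lemma 7, $S$ contains an agent with surplus at most $5/K$. So all surpluses are less than $5e/K<1/8$, and the state is calm.

Suppose $\Gamma(S)$ contains no outside good. Then $S$ consists of members of blocks, and each of them has equality edges only to goods of its own block. By Lemma 7, a started block $\beta$ that meets $S$ lies entirely in $S$. Its members have surplus $\sigma_\beta/(K+J+2)$, where $\sigma_\beta$ is the current budget of its feeders.

Lemmas 5 and 8 give $(1-\eta)\sigma_\beta^*\le\sigma_\beta\le\sigma^*_\beta$. For $\beta'>\beta$, equation (2) and $\eta\le1/(20q)$ yield
$$\frac{\sigma_{\beta'}}{\sigma_\beta}\ge\Big(1+\frac1{5q}\Big)(1-\eta)>1+\frac1{10q}>1+\frac1n.$$

Let $\rho_1>\dots>\rho_b$ be the surpluses of the started blocks in $S$. By (A1), for each $i<b$ some agent in $S$ has surplus strictly between $\rho_i$ and $\rho_{i+1}$. This agent belongs to a block that is not started. Its budget is at least one and the state is calm, so it spends on a good of that block. By (B2), agents with different surpluses spend on different goods. Hence $h\ge b-1$.

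If $h=0$, then $S$ meets no block that is not started. So $S$ is one started block, and $\Gamma(S)$ contains all its goods by Lemma 7. ∎

**Theorem 10.** *There is an absolute constant $C$ such that, in every terminating run of a gap algorithm on $I(n,m,U,W)$, at least $q/2$ blocks have the following property. For every $Z$ with $1\le Z\le(UV)^L$, the factors $x$ of the solo iterations of the block that begin with $p(a_1)<Z$ have product at least $Z/C$.*

*Proof.* By (A3), the final state is calm. In this state, the agent $a_K$ of every block spends on the top, since otherwise the block would have total surplus at least $\sigma\ge2$. By Lemmas 6 and 8, the final prices satisfy
$$p(a_1)\ge p(a_K)\ge2p(c_L)\ge(UV)^L.$$
So the iterations that raise $a_1$ and begin with $p(a_1)<Z$ have factors whose product is at least $Z$.

Let $\omega_\beta$ be the sum of $\log x$ over the iterations that raise the good $a_1$ of block $\beta$ and are not solo iterations. They are of three kinds.

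1. Block $\beta$ is not started. As $x\le2$, these iterations contribute at most $K+3$ to $\omega_\beta$.

2. Block $\beta$ is started and an outside good is raised. By Lemma 9, the first such iteration begins in a calm state. By Lemmas 5 and 8, each of the at most $\mu$ outside goods can afterwards rise by a factor of at most $1/(1-\eta)$. Since $\eta\mu=O(1/s)$, we have $(1-\eta)^{-\mu}\le2$. So these iterations contribute at most 1 to $\omega_\beta$.

3. Block $\beta$ is started and no outside good is raised. By Lemma 9, the iteration raises $h\ge1$ goods of blocks that are not started, and it contributes at most $(h+1)\log x\le2h\log x$ to the sum over the started blocks. Each of the $qK$ goods in blocks rises by a factor of at most $2^{K+3}$ in iterations that begin before its block is started. So this kind contributes at most $2qK(K+3)$ to $\sum_\beta\omega_\beta$.

Altogether, $\sum_\beta\omega_\beta\le3qK(K+3)$. Hence at least $q/2$ blocks have $\omega_\beta\le6K(K+3)$, and $C=2^{6K(K+3)}$ works. ∎

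## 4 Tight Bounds for the Algorithms in [5] and [1]

### 4.1 The Algorithm in [5] Requires $\Omega(n^5\log U)$ Iterations

**Theorem 11.** *For every $U\ge2$ and every sufficiently large $n$, there is an irreducible special market on which the algorithm in [5], in exact arithmetic, performs $\Omega(n^5\log U)$ iterations. Its utility graph is a forest and every agent likes at most three goods.*

*Proof.* Take $I(n,n,U,1)$ and apply Theorem 10 with $Z=U^L$. Solo iterations of different blocks are different. So the sum of $\log x$ over all iterations is at least
$$\frac q2\,(L\log U-\log C)=\Omega(n^2\log U).$$
Every iteration has $\log x=O(1/n^3)$. ∎

The upper bound in [5] is $O(n^5\log(nU))$. For $U\ge2$ it becomes $O(n^5\log U)$, as stated in [1], when the price bound $(nU)^n$ of [5] is replaced by $U^{n-1}$. So Theorem 11 is tight.

On the same instance, the algorithm in [4] performs $O(n^4\log(nU))$ iterations, which is fewer by a factor $\Omega(n)$ when $U\ge n$. That algorithm differs from [5] both in the choice of $S$ and in the maximal step. The proof of Theorem 11 applies to every gap algorithm with $x=1+O(1/n^3)$, so the new choice of $S$ alone would not improve the worst case.

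### 4.2 The Number of $x_{\max}$-Iterations of the Algorithm in [1]

**Lemma 12.** *Let $U\ge2$, let $n$ be sufficiently large and let $m\ge\log n$. On $I(n,m,U,W)$, the algorithm in [1] performs $\Omega(n^3\mu\log(nmUW))$ $x_{\max}$-iterations.*

*Proof.* Consider a solo iteration that begins with $p(a_1)<(UV)^L$. It has $k=K+J$, and $x_{\max}\le1+1/(Rkn^2)$ whether it is light or heavy. We check that $x=x_{\max}$.

- All owners of goods in $\Gamma(S)$ are in $S$. So $x_{13}$ and $x_{23}$ do not apply.
- The state is calm, so Lemmas 6 and 8 give $x_{\rm eq}=2p(c_L)/p(a_K)\ge2P>x_{\max}$.
- The common surplus in $S$ is $\rho\ge2/(k+2)\ge1/k$. Only the two feeders lose surplus in the update. Their budgets are below 3, so each loses at most $3/(Rkn^2)<\rho/(n+1)$. Hence $x_{24}$ and $x_2$ are not reached.

Apply Theorem 10 with $Z=(UV)^L$. Since $kq\ge(K-1)q+n-\mu=\Omega(n)$, the number of $x_{\max}$-iterations is
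$$\Omega\big(q\cdot kn^2\cdot L\log(UV)\big)=\Omega\big(n^3\mu\log(UV)\big).$$

Next take $Z=\min(n,2^L)$. As $\mu\ge\log n$, we have $\log Z=\Omega(\log n)$. Solo iterations that begin with $p(a_1)<Z$ are light. So there are also $\Omega(q\,n^3\log n)=\Omega(n^3\mu\log n)$ $x_{\max}$-iterations.

By (1), $nmUW\le2n^2UV$. The larger of the two bounds therefore proves the lemma. ∎

The upper bound in [1] for these iterations is $O(n^3m\log(nmUW))$. We now show that $m$ can be replaced by $\mu$. The proof follows Lemmas 4, 6 and 8 of [1] and adds a count by agents to the count by goods.

**Lemma 13.** *On every irreducible market, the algorithm in [1] performs $O(n^3\mu\log(2nmUW))$ $x_{\max}$-iterations.*

*Proof.* Let $M=nmW$. This bounds the total supply and, by [1, Observation 3], the total surplus.

*Prices.* Let $\pi<\pi'$ be consecutive distinct prices in a state. The set $T$ of goods with price at least $\pi'$ is sold out. Let $A$ be the set of agents that spend on $T$. If one of them likes a good outside $T$, then $\pi'\le U\pi$.

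Otherwise $A$ is a nonempty proper subset of the agents, since every good is liked by some agent. By irreducibility, an agent outside $A$ owns part of a good in $T$. Its budget is at least $\pi'$, its spending is at most $M\pi$, and its surplus is at most $M$. So in both cases $\pi'\le2UM\pi$. Thus all prices are at most $(2UM)^m$.

Moreover, every good of price greater than one has a buyer $i$, and its price lies in $[1/\alpha_i,U/\alpha_i]$. The prices are therefore covered by the point 1 and $n$ intervals of ratio $U$. Together with the bound on consecutive prices, this shows that they are at most $(2U^2M)^n$. Hence every positive budget has logarithm $O(\mu\log(2UM))$.

*Heavy iterations.* By [1, Lemma 7], in a heavy $x_{\max}$-iteration the goods outside $\Gamma(S)$ contribute at most $M$ to the budget of any agent in $S$. So each of the $k$ agents in $S$ that own part of a good in $\Gamma(S)$ has its budget multiplied by at least $1+1/(2Rkn^2)$. The sum of the logarithms of the positive budgets grows by $\Omega(1/n^2)$. This sum is nonnegative, never decreases, and is $O(n\mu\log(2UM))$. This gives the claimed bound for heavy iterations.

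*Light iterations.* A light $x_{\max}$-iteration multiplies a price below $Rn^4mW$ by $1+1/(Rn^3)$. This can happen $O(n^3\log(2M))$ times per good.

Some agent $i\in S$ has an equality edge to this good, so $\alpha_i>1/(Rn^4mW)$. Since $x\le x_{\rm eq}$, the iteration divides $\alpha_i$ by $x$. The value $\alpha_i$ starts at no more than $U$ and never increases, so this can happen $O(n^3\log(2UM))$ times per agent. Taking the smaller of the two counts completes the proof. ∎

**Theorem 14.** *Let $U\ge2$ and $W\ge1$, let $n$ be sufficiently large and let $m\ge\log n$. In exact arithmetic, the worst-case number of $x_{\max}$-iterations of the algorithm in [1] is*
$$\Theta\big(n^3\min(n,m)\log(nmUW)\big).$$

*Proof.* Combine Lemmas 12 and 13. ∎

In particular, this algorithm needs $\Omega(n^4\log n)$ iterations already on special markets with utilities in $\{0,1,2\}$.

## 5 A Lower Bound for Reductions to Special Markets

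A general market could also be solved by a more economical reduction to special markets. We show that this is impossible for reductions that transfer the prices.

Consider markets with $n$ agents, $n$ goods, utilities in $\{0,1\}$ and weights at most $W$. A *price reduction* maps each such market $I$ to a special market $I'$ that has an equilibrium, together with a hint of at most $\frac{n^2}{20}\log(W+1)$ bits. A decoder receives the hint and an arbitrary equilibrium price vector of $I'$, and it must return equilibrium prices of $I$. Neither map is limited in running time, but the decoder does not see $I$.

For large $n$, the standard reduction [1, Lemma 1] is a price reduction with at most $n^2$ agents and utilities at most $W$. Its hint names one copy of each good and the weight of that copy, which takes $O(n\log(nW))$ bits.

**Lemma 15.** *There is a set of $(2NU')^{O(N)}$ vectors that contains equilibrium prices for every special market with at most $N$ agents and utilities at most $U'$ that has an equilibrium.*

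*Proof.* Let $E$ be the set of pairs $ij$ with $u_{ij}>0$. Consider the polyhedron in the variables $p$, $\gamma$ and $(f_{ij})_{ij\in E}$ given by
$$\sum_if_{ij}=p_j,\qquad\sum_jf_{ij}=p_i,\qquad u_{ij}\gamma_i\le p_j\ \ (ij\in E),\qquad p\ge1,\qquad f,\gamma\ge0.$$
Devanur, Garg and Végh show that some extreme point of it is an equilibrium, and that this point has at most $2N-1$ nonzero $f_{ij}$ [2, Theorem 1, Claim 12 and proof of Lemma 13].

After removing the other $f_{ij}$, fewer than $4N$ variables remain. So the point is determined by the number of agents, the support of $f$, and at most $4N$ tight inequalities. This description takes $O(N\log(2NU'))$ bits. ∎

**Lemma 16.** *Let $n\ge5$ and $k=\lfloor(n-2)/3\rfloor$. There are $(W+1)^{k^2}$ irreducible markets with $n$ agents, $n$ goods, utilities in $\{0,1\}$ and weights at most $W$, no two of which share an equilibrium price vector.*

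*Proof.* Let $h=n-2k-1\ge k+1$. The goods are $g_0,\dots,g_h$ and $y_i,y_i'$ for $1\le i\le k$. Each good has an agent of the same name, which likes this good only. For a matrix $\delta\in\{0,\dots,W\}^{k\times k}$, the endowments are as follows.

- For $j<h$, agent $g_j$ owns one unit of $g_{j+1}$.
- Agent $g_h$ owns one unit of every $y_i$ and every $y_i'$.
- Agent $y_i$ owns one unit of $g_0$ and $\delta_{ij}$ units of $g_j$ for $1\le j\le k$.
- Agent $y'_i$ owns one unit of $g_0$ and $W-\delta_{ij}$ units of $g_j$ for $1\le j\le k$.

Passing from an agent to the owners of the good it likes leads from $g_h$ down to $g_0$, then to all $y_i$ and $y_i'$, and back to $g_h$. So the market is irreducible.

At equilibrium, the value of each good equals the budget of its only buyer. Hence $p(g_{j+1})=(kW+1)\,p(g_j)$ for $1\le j\le k$, and
$$\frac{p(y_i)-p(g_0)}{p(g_1)}=\sum_{j=1}^k\delta_{ij}(kW+1)^{j-1}.$$
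The digits of this number in base $kW+1$ form row $i$ of $\delta$. So the prices determine $\delta$. ∎

**Theorem 17.** *Let $n$ be sufficiently large. If a price reduction produces special markets with at most $N$ agents and utilities at most $U'$, then*
$$N\log(2NU')=\Omega\big(n^2\log(W+1)\big).$$
*In particular, $N=\Omega(n^2)$ if $W\ge n$ and $U'\le W^{O(1)}$.*

*Proof.* For each market of Lemma 16, give the decoder its hint and an equilibrium of its image taken from the set in Lemma 15. The outputs must be pairwise different. Counting the possible inputs gives
$$k^2\log(W+1)\le O(N\log(2NU'))+\frac{n^2}{20}\log(W+1).$$
Since $k^2=(1-o(1))\,n^2/9$, the first claim follows. For the second claim, either $N\ge n^2$ or $\log(2NU')=O(\log W)$. ∎

## References

Statement numbers refer to the arXiv versions.

[1] B. R. Chaudhury and K. Mehlhorn. Combinatorial algorithms for general linear Arrow-Debreu markets. FSTTCS 2018. arXiv:1810.01237.

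[2] N. R. Devanur, J. Garg and L. A. Végh. A rational convex program for linear Arrow-Debreu markets. *ACM Transactions on Economics and Computation* 5(1), 2016. arXiv:1307.8037.

[3] N. R. Devanur, C. H. Papadimitriou, A. Saberi and V. V. Vazirani. Market equilibrium via a primal-dual algorithm for a convex program. *Journal of the ACM* 55(5), 2008.

[4] R. Duan, J. Garg and K. Mehlhorn. An improved combinatorial polynomial algorithm for the linear Arrow-Debreu market. SODA 2016. arXiv:1510.02694.

[5] R. Duan and K. Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow-Debreu market. *Information and Computation* 243, 2015. arXiv:1212.0979.

[6] J. Garg and L. A. Végh. A strongly polynomial algorithm for linear exchange markets. STOC 2019. arXiv:1809.06266.

[7] K. Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. *SIAM Journal on Computing* 37(1):303–318, 2007.

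[8] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. STOC 2020. arXiv:2004.04250.

[9] Y. Ye. A path to the Arrow-Debreu competitive market equilibrium. *Mathematical Programming* 111(1–2):315–348, 2008.
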